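# Ordering Properties of the Neuro-Fuzzy Quasi-Minimum Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiable quasi-minimum of Gottschling and Kreuter is extended to $r$ arguments by pairwise recursion. Unlike the minimum, the result depends on how the arguments are ordered and bracketed. We determine the attainable error for a sharpness parameter $\alpha$ and worst-case real arguments. Every fixed scheme has error of order at least $(\log r)/\alpha$. A randomly drawn balanced scheme has expected error $(\ln\log_2 r+o(1))/(2\alpha)$, which is optimal among schemes drawn independently of the arguments. On a worst-case set of $N$ vectors, the best scheme for that set has error $\varepsilon\,[\min\{\log_2 r,\sqrt{2\log_2N}\}+O(1)]$, where $\varepsilon$ is the largest error for two arguments.

**JEL:** C02; C45; C63

**Keywords:** Fuzzy Logic, Smooth Minimum, Random Tournaments, Large Deviations

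## Introduction

Gradient methods for minimum-rule networks call for a differentiable substitute of the minimum. Gottschling and Kreuter [6] construct one for two arguments and apply it recursively, observing that a minimum may be computed pairwise in any order. Their substitute is not associative, however. This raises two questions:

1) How much accuracy can be gained by drawing the order at random, without looking at the data?

2) How much can be gained by choosing one order for a given data set?

For the usual smooth minima these questions do not arise. The log-sum-exp function and the ratio formulas analyzed by Brysiewicz, Hauenstein and Hills [2] are symmetric in all $r$ arguments. At fixed sharpness their worst-case error has order $\log r$, and two vectors suffice to exhibit it. Samakhoana and Grimmer [8] give a nearly matching logarithmic lower bound for all convex smoothings of the maximum with bounded curvature in the maximum norm.

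The quasi-minimum also has error of order $\log r$ under the best fixed scheme. We show that a random order reduces this to $\log\log r$. Theorem 1 gives the expected error up to $o(1/\alpha)$ and the exact Gaussian rate of its tail. Theorem 2 answers the second question up to $O(1/\alpha)$: on $N$ vectors the error need only grow like $\sqrt{\log N}$, however large $r$ is. These comparisons are at equal sharpness. We do not bound the curvature of the $r$-variate function, so there is no conflict with [8].

The closest probabilistic work concerns limit laws for iterated averages of independent variables [5], [7], [9], typically under monotonicity or domination by the arithmetic mean. The mean that arises here has neither property, and our main bounds are uniform over deterministic arguments. A large value loses a roughly constant amount in each round while its relative frequency doubles. This mechanism is familiar from the model of Derrida and Retaux [4]. As in that model, exponential moments govern the case of independent arguments (Theorem 3).

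## Recursive Quasi-Minima

### Definitions

*Quasi-minimum:* For $\alpha>0$ the function of [6] is

$$Q(y_1,y_2)=\tfrac12\big(y_1+y_2-\Psi(y_1-y_2)\big),\qquad \Psi(z)=\tfrac1\alpha\ln\big(\cosh(\alpha z)(1+\tanh^2(\alpha z))\big).\tag{1}$$

The argument of the logarithm equals $\cosh(2\alpha z)/\cosh(\alpha z)$. With $u_k=e^{-2\alpha y_k}$ this gives

$$e^{-2\alpha Q(y_1,y_2)}=M(u_1,u_2),\qquad M(u,v)=\frac{u^2+v^2}{u+v}.\tag{2}$$

Thus $Q$ is the contraharmonic mean in exponential coordinates. Setting $M(0,0)=0$ makes $M$ continuous on $[0,\infty)^2$, with $M(u,0)=u$. We write

$$\lambda=\frac{1+\sqrt2}{2},\qquad \rho=\sqrt2-1,\qquad \varepsilon=\frac{\ln\lambda}{2\alpha}\approx\frac{0.094}{\alpha}.$$

*Scheme:* A scheme $T$ is a rooted binary tree with leaves labelled $1,\dots,r$, where $r\ge2$. Applying $Q$ at each inner node defines $Q_T(y)$. Equivalently, leaf $k$ has value $u_k$ and each inner node applies $M$. If $U$ is the value of the root, the error is

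$$\Delta_T(y)=Q_T(y)-\min_k y_k=\varepsilon\log_\lambda\frac{\max_k u_k}{U}.\tag{3}$$

The root has depth $0$. *Level* $d$ is the list of values at depth $d$.

*Shuffled tournament:* Let $n=\lceil\log_2r\rceil$. Pad $u$ with zeros to length $2^n$, and place the entries in uniformly random order on the leaves of the complete tree of height $n$. Since zeros are neutral, deleting the padding leaves a random scheme on $r$ arguments.

*Cascade:* A tuple of leaves $(i_0,\dots,i_k)$ is a $k$-cascade if $i_1,\dots,i_k$ lie in distinct subtrees hanging off the path from $i_0$ to the root, and are met in this order. The *cascade vector* of a tuple of distinct leaves has $u_{i_0}=1$, $u_{i_j}=\rho\lambda^{1-j}$ for $j\ge1$, and zeros elsewhere.

Zeros correspond to infinite $y_k$. There are only finitely many schemes, so zeros can be replaced by small positive numbers with an arbitrarily small change in all errors.

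### Lemma 1

1. $(u+v)/2\le M(u,v)\le\max\{u,v\}$.
2. $M(u,v)\ge u-v$.
3. $M(u,v)\ge\max\{u,v\}/\lambda$, and $M(1,\rho)=1/\lambda$.
4. A scheme of height $h$ has $\sup_y\Delta_T(y)=h\varepsilon$.

### Proof

Properties 1 and 2 follow on multiplying by $u+v$. For property 3, the function $(1+x^2)/(1+x)$ has its minimum on $[0,1]$ at $x=\rho$.

By property 3, a node of depth $d$ has value at most $\lambda^dU$. This gives the upper bound in property 4. The vector of a $k$-cascade yields $U=\lambda^{-k}$, and a deepest leaf starts an $h$-cascade. ∎

The left-to-right recursion of [6] therefore has worst-case error $(r-1)\varepsilon$. The best fixed scheme has $\lceil\log_2r\rceil\varepsilon$.

## Random Order

In a shuffled tournament, let $\mathcal F_d$ record the labelled subtrees rooted at depth $d$, but not their positions. Given $\mathcal F_d$, level $d$ is the input of a shuffled tournament of height $d$.

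Fix a leaf of largest value. Let $Z_d$ be the value of its ancestor at depth $d$, and $V_d$ the value of that ancestor's sibling. Given $\mathcal F_d$, the sibling is uniform among the other $2^d-1$ nodes. Lemma 1 gives

$$Z_{d-1}\ge\max\{Z_d-V_d,\;Z_d/\lambda\},\qquad \bar u_d\le U,\tag{4}$$

where $\bar u_d$ is the arithmetic mean of level $d$.

### Lemma 2

If a shuffled tournament of height $h$ has an entry of at least $A$, and $0<a<A$, then

$$\Pr(U\le a)\le\frac{(h+2)a}{A-a}.$$

### Proof

Let $S=\sum_{d=1}^hV_d\,\mathbf 1\{\bar u_d\le a\}$. Conditioning on $\mathcal F_d$ gives

$$\mathbb ES\le a\sum_{d=1}^h\frac{2^d}{2^d-1}\le(h+2)a.$$

If $U\le a$, then $S\ge A-a$ by (4). Markov's inequality completes the proof. ∎

Integrating this tail already gives $2\alpha\,\mathbb E\Delta_T(y)\le\ln(n+3)+1$ for every $y$. The sharp results need a version for many large entries.

### Lemma 3

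Let $R\ge R_0=2^{48}$ and $1\le m\le2^d$. If a shuffled tournament of height $d$ has $m$ entries of at least $A=R\log_2(2^{d+2}/m)$, then

$$\Pr(U\le1)\le R^{-m/16}.$$

### Proof

Note that $A\ge2R$. Choose an integer $j$ with $\sqrt R\le2^j/m<2\sqrt R$. If $j>d$, the mean of the entries exceeds $1$, so $U>1$. Assume $j\le d$.

Place the $m$ entries one at a time. Each falls into a subtree rooted at depth $j$ that is occupied by an earlier one with conditional probability at most $m2^{-j}\le R^{-1/2}$. Hence fewer than $m/2$ subtrees are occupied with probability at most $2^mR^{-m/4}$.

Put $a=8\sqrt R$. If $U\le1$, fewer than $m/4$ values of level $j$ exceed $a$, by (4). If at least $m/2$ subtrees are occupied, then at least $m/4$ occupied subtrees must have value at most $a$.

Given the allocation of all entries to the subtrees, these are independent shuffled tournaments. By Lemma 2, an occupied one has value at most $a$ with probability at most $2a(d-j+2)/A\le16/\sqrt R$. Altogether,

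$$\Pr(U\le1)\le2^mR^{-m/4}+2^m\big(16/\sqrt R\big)^{m/4}\le8^mR^{-m/8}\le R^{-m/16}.\qquad∎$$

### Theorem 1

Let $T$ be the shuffled tournament on $r$ arguments, and $n=\lceil\log_2r\rceil$.

1. For each $\delta>0$ there is a constant $C_\delta$ such that, for all $y\in\mathbb R^r$ and all $K$ with $\lambda^K\ge(1+\delta)n$,
$$\Pr\big(\Delta_T(y)\ge K\varepsilon\big)\le2^{-K^2/2+C_\delta K}.\tag{5}$$
2. If $1\le K<n$, this probability is at least $2^{-K^2/2-3K}$ for some $y$.
3. For every probability distribution on schemes there is a $y$ whose error is at least $(\ln\log_2r-o(1))/(2\alpha)$ with probability at least $1-1/\log_2r$.
4. Consequently,
$$\sup_{y\in\mathbb R^r}\mathbb E\,\Delta_T(y)=\frac{\ln\log_2r+o(1)}{2\alpha},\tag{6}$$
and no distribution on schemes improves on this beyond the $o(1)$ term.

The $o(1)$ terms depend only on $r$ and vanish as $r\to\infty$.

### Proof

**Part 1.** We may assume that $K$ is large in terms of $\delta$, since otherwise (5) is trivial for large $C_\delta$. By Lemma 1 we may also assume $K\le n$. Constants below may depend on $\delta$.

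Rescale so that $\max_ku_k=\lambda^K$. We must bound the probability of $B=\{U\le1\}$. Call an event *negligible* if its probability is at most $2^{-K^2}$. We shall remove $O(\log K)$ negligible events from $B$. Put

$$L=\lceil K^3\rceil,\qquad D=\min\{n,L\},\qquad p=\log_\lambda2.$$

The $L$ largest values of a level are called *exceptional*, with ties broken by leaf labels. If $2^d\le L$, all values of level $d$ are exceptional. The remaining values are *ordinary*.

**(I) All levels are regular.** Call level $d$ *regular* if:

- its mean is at most $1$ and its values are at most $\lambda^d$;
- for $L\le m\le2^d$, its $m$-th largest value is below $R_0\log_2(2^{d+2}/m)$.

The first condition holds on $B$. If the second fails, Lemma 3 gives $\Pr(B\mid\mathcal F_d)\le2^{-3L}$. There are at most $2\lambda^K$ levels, so the part of $B$ with an irregular level is negligible.

**(II) A fixed fraction of the largest value reaches depth $D$.** Let $\gamma=\delta/(4+4\delta)$. We claim that, on $B$ and outside negligible events,

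$$Z_D\ge\gamma\lambda^K.\tag{7}$$

This is clear if $D=n$, so let $D=L$. The probability that $V_d$ is exceptional for some $d>L$ is at most $\sum_{d>L}L2^{1-d}$, which is negligible.

Let $V_d'=V_d$ if level $d$ is regular and $V_d$ is ordinary, and $V_d'=0$ otherwise. Then

$$\mathbb E[V_d'\mid\mathcal F_d]\le\frac{2^d}{2^d-1},\qquad \mathbb E\big[2^{V_d'/(2R_0)}\mid\mathcal F_d\big]\le1+2^{1-d}\sum_{m\le2^d}\sqrt{2^{d+2}/m}\le9.$$

For small $\theta>0$, Taylor's formula therefore gives

$$\mathbb E\big[e^{\theta V_d'}\mid\mathcal F_d\big]\le\exp\Big(\theta\,\frac{2^d}{2^d-1}+C\theta^2\Big).$$

Fix such a $\theta$ with $C\theta\le\delta/2$. Since $(1+\delta/2)n\le(1-2\gamma)\lambda^K$, successive conditioning and Markov's inequality yield

$$\Pr\Big(\sum_{d>D}V_d'\ge(1-\gamma)\lambda^K\Big)\le\exp\big(\theta(2-\gamma\lambda^K)\big).$$

This is negligible, and (7) follows from (4).

**(III) A potential for the last $D$ rounds.** Define

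$$\Phi(Z)=2^{-\frac12(\max\{\log_\lambda Z,\sqrt K\})^2},\qquad W_d=2^{-d}\sum_{v\text{ exceptional in level }d}v^p.$$

We claim that on a regular level $d$ with $1\le d\le D$,

$$\mathbb E[\Phi(Z_{d-1})\mid\mathcal F_d]\le\Phi(Z_d)\,(1+2/L+CW_d).\tag{8}$$

Write $\zeta=\log_\lambda Z_d$, so that $\zeta\le\min\{d,K\}$. If $\zeta\le\sqrt K$, then $\Phi(Z_d)$ is the maximum of $\Phi$ and (8) holds.

Otherwise let $\sigma=\max\{0,\log_\lambda(Z_d/Z_{d-1})\}$. By (4) we have $\sigma\le1$ and $\sigma\le CV_d/Z_d$. Moreover $\Phi(Z_{d-1})/\Phi(Z_d)\le2^{\sigma\zeta}$. Three cases contribute to the expectation of this ratio:

1. $V_d$ is ordinary. Then $V_d\le R_0(L+2)$ and $\sigma\zeta\le CLK\lambda^{-\sqrt K}$. The contribution is at most $1+1/L$.
2. $V_d$ is exceptional and $\sigma\le1/2$. The contribution is at most $L2^{1-d}2^{d/2}\le1/L$, because $d>\sqrt K$.
3. $V_d$ is exceptional and $\sigma>1/2$. Then $Z_d\le CV_d$, so $2^{\sigma\zeta}\le Z_d^p\le CV_d^p$. The contribution is at most $CW_d$.

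This proves (8).

**(IV) The factors in (8) have product $e^{O(K)}$.** We show that, on $B$ and outside negligible events,

$$\sum_{d=1}^D\ln(1+CW_d)=O(K).\tag{9}$$

On $B$ we have $W_d\le L\min\{1,2^{K-d}\}$. The depths $d<2\sqrt K$ and $d\ge K$ therefore contribute $O(\sqrt K\log K)$. The other depths are covered by blocks $I\le d<2I$, where $I$ is a power of two in $[\sqrt K,K]$.

Fix such an $I$, and note that $I\le D$. Call a node of depth $D$ *heavy* if its value is at least $\lambda^{I/2}$. Apply Lemma 3 to level $D$ with $R=\lambda^{I/4}$ and $m=\lceil64pK^2/I\rceil$. This is permitted because $\lambda^{I/4}\ge\max\{R_0,D+2\}$. It shows that the part of $B$ with at least $m$ heavy nodes is negligible. Assume there are fewer.

Mark the heavy nodes and their ancestors of depth at least $I$. An unmarked node with depth in $[I,D]$ has value below $\lambda^{I/2}$. Such nodes contribute at most $\sum_{d\ge I}L2^{I/2-d}\le1$ to $\sum_{d=I}^DW_d$.

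Link each marked node of depth greater than $I$ to its parent if its sibling is unmarked. This splits the marked nodes into paths. Each path begins at a heavy node or at a node with two marked children, so there are at most $2m$ paths.

Consider a path whose top node has depth $h\ge I$. That node has value at most $\lambda^h$. By property 2 of Lemma 1, every value on the path is at most $\lambda^h+D\lambda^{I/2}\le2\lambda^h$. The path thus contributes at most $\sum_{d\ge h}2^p2^{h-d}=2^{p+1}$.

Hence $\sum_{d=I}^DW_d=O(K^2/I)$. By concavity of the logarithm, the block contributes at most $I\ln(1+CK^2/I^2)$ to (9). Summing over powers of two $I\le K$ gives $O(K)$.

To finish, consider

$$Y=\mathbf 1\{Z_D\ge\gamma\lambda^K\}\;\Phi(U)\prod_{d=1}^D\frac{\mathbf 1\{\text{level }d\text{ regular}\}}{1+2/L+CW_d}.$$

Successive conditioning with (8) gives $\mathbb EY\le\Phi(\gamma\lambda^K)=2^{-K^2/2+O(K)}$. On $B$ we have $\Phi(U)=2^{-K/2}$. By (I), (7) and (9), $Y\ge2^{-O(K)}$ on $B$ outside the negligible events. Markov's inequality proves (5).

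**Part 2.** Let $k=\lfloor K\rfloor+1$, so that $k\le n\le r-1$. Take the cascade vector of any $k+1$ distinct leaves $i_0,\dots,i_k$. They form a cascade if each $i_j$ with $j\ge1$ falls into the subtree that hangs off the path of $i_0$ at depth $k+1-j$. This has probability at least

$$\prod_{d=1}^k2^{-d}\ge2^{-K^2/2-3K}.$$

The error is then $k\varepsilon>K\varepsilon$.

**Part 3.** Let $r$ be large, $\nu=\log_2r$ and $d=\lfloor\nu-\log_2\nu\rfloor$. A scheme has at most $2^d\le r/\nu$ leaves of depth less than $d$. Hence some leaf $i$ has depth at least $d$ with probability at least $1-1/\nu$.

Give leaf $i$ the value $1+w_0$, with $w_0=d-4\ln d$, and give all other leaves the value $1$. Each step towards the root replaces $w$ by

$$M(1+w,1)-1=w\,\frac{w+1}{w+2}.$$

This lowers $w+2\ln w$ by at least $\frac w{w+2}+\frac2{w+2}=1$. After $d$ or more steps we have $2\ln w\le-2\ln d$, that is, $w\le1/d$. Then

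$$2\alpha\Delta_T(y)\ge\ln\frac{1+w_0}{1+1/d}=\ln\nu-o(1).$$

**Part 4.** Integrating (5) gives $2\alpha\,\mathbb E\Delta_T(y)\le\ln((1+\delta)n)+o(1)$ for each $\delta>0$, uniformly in $y$. Errors are nonnegative, so Part 3 gives the matching lower bound. ∎

## The Best Order for a Data Set

Suppose now that the scheme is chosen after seeing $N$ vectors, and must serve all of them. The attainable error is

$$\mathcal E(r,N)=\sup_{y^1,\dots,y^N\in\mathbb R^r}\ \min_T\ \max_{i\le N}\Delta_T(y^i).$$

For the lower bound we need many cascades in every scheme. Cascades are ordered versions of induced caterpillar subtrees, whose least limiting density was found by Czabarka, Székely and Wagner [3]. The next lemma follows their inductive approach, with a remainder small enough for trees with only $2^{k+1}$ leaves.

### Lemma 4

Let $a_k=2^k-1$ and $b_k=1/(a_1\cdots a_k)$. For $k\ge1$, the number $c_k(T)$ of $k$-cascades in a binary tree $T$ with $r$ leaves satisfies

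$$c_k(T)\ge b_k\,r^k(r-a_k).$$

### Proof

For $k=1$ there is equality, and for $r\le a_k$ the claim is trivial. For $k\ge2$ and $r>a_k$ we use induction on $r$. Let the two branches $T_1,T_2$ of $T$ have $x$ and $z$ leaves. Then

$$c_k(T)=c_k(T_1)+c_k(T_2)+z\,c_{k-1}(T_1)+x\,c_{k-1}(T_2).$$

Put $G_k=x^kz+xz^k$ and $P_k=r^{k+1}-x^{k+1}-z^{k+1}$. By the induction hypothesis it suffices to show

$$a_k(G_k-a_{k-1}G_{k-1})\ge P_k-a_kP_{k-1}.\tag{10}$$

We have $rG_{k-1}\le2G_k$ and $2a_{k-1}=a_k-1$. The left side of (10) is therefore at least $a_kG_k\,(1-(a_k-1)/r)$.

For $1\le j\le k$ we have $x^jz^{k+1-j}+x^{k+1-j}z^j\le G_k$, so the binomial theorem gives $P_k\le a_kG_k$. Since $rP_{k-1}=P_k-G_k$, the right side of (10) equals

$$\Big(1-\frac{a_k}r\Big)P_k+\frac{a_k}rG_k\le a_kG_k\Big(1-\frac{a_k-1}r\Big).\qquad∎$$

### Theorem 2

There is an absolute constant $C$ such that, for all $r,N\ge2$ and $\alpha>0$,

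$$-4\;\le\;\frac{\mathcal E(r,N)}{\varepsilon}-\min\Big\{\log_2r,\ \sqrt{2\log_2N}\Big\}\;\le\;C.\tag{11}$$

### Proof

*Upper bound.* Lemma 1 gives $\mathcal E(r,N)\le\lceil\log_2r\rceil\varepsilon$.

For the other term, select one minimizing coordinate of each vector. Run a shuffled tournament on the selected coordinates alone. Its height is $n\le\lceil\log_2N\rceil$. Put $K=\sqrt{2\log_2N}+C'$, and let $C_1$ be the constant in (5) for $\delta=1$. For a large absolute constant $C'$,

$$\lambda^K\ge2n\qquad\text{and}\qquad N2^{-K^2/2+C_1K}\le\tfrac12.$$

With probability at least $1/2$, all $N$ errors are then below $K\varepsilon$. Combine the unselected coordinates, if any, by an arbitrary scheme, and join the two results at the root. By property 3 of Lemma 1 this adds at most $\varepsilon$.

*Lower bound.* Let $k=\lfloor\min\{\log_2r-1,\ \sqrt{2\log_2N}-3\}\rfloor$. We may assume $k\ge1$. Put $s=2^{k+1}\le r$. Each scheme induces a scheme on the first $s$ coordinates, and there are $(2s-3)!!\le(2s)^s$ of these.

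Draw $N$ independent uniform tuples from $\{1,\dots,s\}^{k+1}$. By Lemma 4, each is a cascade of a given scheme with probability at least $b_k/2\ge2^{-1-k(k+1)/2}$. Since $N\ge2^{(k+3)^2/2}$, the probability that some scheme has no cascade among the tuples is at most

$$(2s)^s\exp\big(-2^{(5k+7)/2}\big)<1.$$

Fix tuples for which this does not happen, and discard those with repeated indices. Every scheme has error $k\varepsilon$ on one of the remaining cascade vectors. Hence $\mathcal E(r,N)\ge k\varepsilon$. ∎

### Other Substitute Functions

Theorem 2 is not limited to the function in (1). Let $\Psi$ be any even $C^2$ function such that

$$\Psi(0)=0<\Psi''(0),\qquad 0<\Psi(z)\le|z|\ \ (z\ne0),\qquad |z|-\Psi(z)=O(e^{-c|z|})\tag{12}$$

for some $c>0$. Examples are $z\operatorname{erf}z$ and $z\tanh z$. The latter gives the bivariate Boltzmann operator [1]. Put $\omega(z)=(|z|-\Psi(z))/2$ and $\varepsilon=\max\omega$. *Then (11) holds, with $C$ depending on $\Psi$.*

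To see this, define $M$ as in (2), with a small number $t$ in place of $2\alpha$. It is symmetric, homogeneous and continuous on $[0,\infty)^2$. Beyond that, the proofs of (5) and (11) rest only on properties 1–3 of Lemma 1, which we verify.

1. The upper bound is clear. The lower bound is equivalent to $\Psi(z)\ge\frac2t\ln\cosh(tz/2)$. The right side is at most $tz^2/4$, which settles $|z|\le4\varepsilon$ for small $t$. It is also 1-Lipschitz, and at most $2\varepsilon$ at $|z|=4\varepsilon$ for small $t$. For larger $|z|$ it is therefore at most $|z|-2\varepsilon\le\Psi(z)$.
2. For small $t$ we have $t\omega(z)\le e^{-t|z|}$ for all $z$. If $u\ge v$, then $M(u,v)=ue^{-t\omega(z)}\ge u(1-e^{-t|z|})=u-v$.
3. This holds with $\lambda=e^{t\varepsilon}$ and $\rho=e^{-tz_0}$, where $z_0>0$ maximizes $\omega$.

Some decay of $\omega$ is needed. If $\omega$ increases to $\varepsilon$, as for $\Psi=\ln\cosh$, an isolated minimum incurs nearly $\varepsilon$ at every step. Among $\min\{r,N\}$ such minima in distinct coordinates, one has depth at least $\log_2\min\{r,N\}$. Thus $\mathcal E(r,N)\ge\varepsilon\log_2\min\{r,N\}$ for such monotone substitutes.

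## Independent Arguments

We return to the function (1). Independent, identically distributed arguments are already in random order.

### Theorem 3

Let $y_1,y_2,\dots$ be independent, identically distributed real random variables. Their quasi-minimum on the complete tree of height $n$ converges in probability to a constant in $[-\infty,\infty)$. The constant is finite if and only if $\mathbb E\exp(\eta e^{-2\alpha y_1})<\infty$ for some $\eta>0$.

### Proof

Let $X_n$ be the root value in exponential coordinates. For $k\le n$ it dominates the average of $2^{n-k}$ independent copies of $X_k$. Hence $\mathbb EX_n$ increases to some $\mu\in(0,\infty]$. Truncation and Chebyshev's inequality give

$$\Pr(X_n<a)=O(2^{-n})\qquad\text{for each }a<\mu.\tag{13}$$

Together with $\mathbb EX_n\le\mu$, this shows that $X_n\to\mu$ in probability.

Suppose $\mu<\infty$, and put $A_n=2\mu(2n+5)$. Apply Lemma 2 conditionally on the unordered entries. It shows that some entry reaches $A_n$ with probability at most $2\Pr(X_n>2\mu)$, which tends to zero. Thus $2^n\Pr(X_0\ge A_n)\to0$, and $X_0$ has an exponential moment.

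Conversely, rescale so that $\mathbb Ee^{X_0}<\infty$. With $x=|u-v|/2$,

$$M(u,v)=\frac{u+v}2+\frac{x^2}{x+\min\{u,v\}}.$$

A comparison of derivatives gives $x^2/(x+2)\le\ln\cosh x$. Hence $e^{M(u,v)}\le(e^u+e^v)/2$ when $u,v\ge2$. Using $M\le\max$ in the other cases, we obtain

$$\mathbb Ee^{X_{n+1}}\le\big(1+\Pr(X_n<2)\big)\,\mathbb Ee^{X_n}.$$

If $\mu=\infty$, then (13) would make $\mathbb Ee^{X_n}$ bounded, which is a contradiction. ∎

## Modeling Implications

Table 1 compares the substitutes at equal sharpness.

| Substitute | Error measure | Error times $2\alpha$ |
|---|---|---|
| Left-to-right recursion of [6] | worst vector | $(r-1)\ln\lambda$ |
| Log-sum-exp, best constant shift | worst vector | $\frac12\ln r$ |
| Best fixed scheme | worst vector | $\lceil\log_2r\rceil\ln\lambda$ |
| Shuffled tournament | expectation, worst vector | $\ln\log_2r+o(1)$ |
| Best scheme for the data | worst set of $N$ vectors | $\min\{\log_2r,\sqrt{2\log_2N}\}\ln\lambda+O(1)$ |

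Table 1: Accuracy of differentiable substitutes for the minimum.

Consider a minimum-rule network with fixed parameters and rule weights $\beta_j$. By Theorem 2, each rule can be given a scheme so that the quasi-minimum network differs from it by at most $\mathcal E(r,N)\sum_j|\beta_j|$ on $N$ given observations. A scheme meeting the upper bound in (11) is found with at most two random trials per rule on average.

Three qualifications apply:

1) The upper bounds hold for membership grades in $[0,1]$ at every $\alpha$. The vectors in the lower bounds have a range proportional to $1/\alpha$, so they fit into $[0,1]^r$ only when $\alpha$ is large enough.

2) The guarantees concern fixed arguments. They need not persist if the parameters are afterwards trained against the chosen scheme.

3) The constants in (5) and (11) have not been optimized, and the proofs give large values for them.

## Conclusions

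The order of evaluation is irrelevant for the minimum, but it governs the accuracy of the quasi-minimum. With the same $r-1$ bivariate operations, the error grows like $r$ from left to right, like $\log r$ in a balanced scheme, and like $\log\log r$ in expectation after shuffling. For $N$ given vectors, the optimal worst-case error is $\min\{\log_2r,\sqrt{2\log_2N}\}+O(1)$ times the bivariate error. How the order affects gradients and the speed of training remains open.
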